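# The Rate-Distortion Function of a Four-Receiver Gaussian Gray-Wyner Network Has No Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion (RD) function of the two-receiver Gaussian Gray-Wyner system has an explicit expression and is attained by Gaussian test channels. We show that both properties fail in a network with one encoder, four links and four receivers. The receivers reproduce $X_1$, $X_2$, $X_1+X_2$ and $X_1+sX_2$ with mean squared error $D$, where $X_1,X_2$ are independent standard Gaussians and $s\notin\{0,1\}$. As $D\to0$, the normalized rate region equals the cut-set region if and only if $s$ is irrational. In units of $\frac12\log\frac1D$, one weighted sum rate tends to $9/2$ at every irrational $s$. At a reduced fraction $s=p/q$ it exceeds $9/2$ by an amount of order $1/\log(2+|p|+q)$. Hence no finite expression built from algebraic operations, logarithms, exponentials and finite-dimensional optimization gives the RD function, even within $o(\log\frac1D)$. Random coding with Gaussian test channels, superposition and binning attains only the value $5$, at any block length. For a related family of networks with rational parameters, a slope of the normalized region is exactly the sum-difference exponent of the arithmetic Kakeya problem.

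## I. Introduction

In the system of Gray and Wyner [1], one encoder describes two correlated sources to two receivers over a common link and two private links. For Gaussian sources under quadratic distortion, Viswanatha *et al.* [2] found the lossy common information, and Sula and Gastpar [3] found the trade-off between the common rate and the total private rate. Chen *et al.* [4] gave an analytical expression for the weighted sum rate under the assumption that the test channels are Gaussian. Yu [5] determined the whole region explicitly without that assumption. The second-order asymptotics are now known as well [6].

With more receivers, a link may serve any subset of them. Such networks arise, for example, in caching correlated files [7]. The two-receiver results suggest a program for them: choose Gaussian auxiliary variables in a sufficiently rich random coding scheme [8]–[10], and reduce the RD function to an optimization over covariance matrices. We prove that this program fails with four receivers. The obstruction does not depend on the scheme, because the true RD function distinguishes rational from irrational source parameters.

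The closest earlier results are of two kinds. First, structured codes can outperform random codes with distributed encoders [11], [12], and Shirani and Pradhan [13] showed this for multiple descriptions, which has a single encoder. Second, Etkin and Ordentlich [14] showed that the degrees of freedom of Gaussian interference channels are discontinuous at rational gains. That line of work led to real interference alignment [15], to self-similar input distributions [16], and to characterizations by sumset entropies [17]. Our code borrows its Diophantine decoding from these papers, and its modulo-type descriptions are related to integer-forcing source coding [18]. Our converse uses the sum-difference inequalities of Katz and Tao [19] and Tao [20]. To our knowledge, no such discontinuity was known for source coding with a single encoder.

The contributions are as follows.

- For a four-receiver network with a rank-two Gaussian source, we determine the high-resolution rate region at every irrational value of the source parameter. At rational values other than $0$ and $1$ the region is strictly smaller, and we find the resulting loss in a weighted sum rate up to a constant factor.
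- We deduce that the RD function of this network has no closed form, in the sense of Definition 2. This remains true for uniform approximation over positive definite covariance matrices.
- We show that Gaussian random coding, in the sense of Definition 1, loses a factor $10/9$ in that weighted sum rate at high resolution for every irrational parameter.
- We identify each sum-difference exponent with a slope of the high-resolution region of a Gaussian Gray-Wyner network.

Section II gives the model and Section III states the results. Sections IV–VI contain the main proofs, and Section VII concludes. Three auxiliary proofs are in the appendices.

## II. System Model and Problem Formulation

Logarithms are natural, $0<D<1$, and
$$L=\tfrac12\log(1/D).$$
Asymptotic notation refers to $D\to0$. Implied constants may depend on the source parameters, but not on $D$ or the block length.

### A. System Model

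An encoder observes $n$ independent copies of a centered Gaussian vector with one component per receiver. On link $j$ it sends a message $M_j$ that takes at most $e^{nR_j}$ values. Each link is heard by a fixed set of receivers, and each receiver estimates its own component from the messages it hears.

A rate tuple is *achievable at distortion $D$* if, for every $\epsilon>0$, some code has rates at most $R_j+\epsilon$ and mean squared error at most $D+\epsilon$ per letter at every receiver. The encoder may randomize. This does not change the region, since one can condition on the random seed and time-share among finitely many of its values.

The *high-resolution region* $\mathcal D$ consists of the nonnegative vectors $\mathbf d$ such that, for every $\epsilon>0$, the rates $(d_j+\epsilon)L$ are achievable for all small $D$. It is closed, convex and closed upward.

Our main network has four links:

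| Link | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Heard by receivers | 1, 2, 3 | 1, 4 | 2, 4 | 3 |

It is the three-receiver Gray-Wyner system with a fourth receiver that hears two of the private links. Let $X=(X_1,X_2)\sim\mathcal N(0,I_2)$. Receiver $i$ wants $X_i$, where
$$X_3=X_1+X_2,\qquad X_4=X_1+sX_2,\qquad s\in\mathbb R\setminus\{0,1\}.$$
We write $\Sigma_s$ for the covariance of $(X_1,\dots,X_4)$ and $\mathcal D(s)$ for the high-resolution region.

As in [4], the RD function is a minimum weighted sum rate. We fix the weights $\boldsymbol\alpha=(2,2,2,1)$:
$$R_{\boldsymbol\alpha}(\Sigma,D)=\min\{2R_0+2R_1+2R_2+R_3\}.\tag{1}$$
The minimum is over achievable rates for a source of covariance $\Sigma$. We abbreviate $R_{\boldsymbol\alpha}(\Sigma_s,D)$ to $R_{\boldsymbol\alpha}(s,D)$.

We use one standard fact in all constructions. Suppose that discrete functions $M_j$ of $m$ source letters, with finite entropies, let every receiver attain distortion $D$. Then the rates $H(M_j)/m$ are achievable. To see this, enumerate the typical sequences on each link and send a failure symbol otherwise. A receiver that hears a failure symbol outputs zero, and the added distortion vanishes by the Cauchy–Schwarz inequality.

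### B. Gaussian Schemes and Closed Forms

Let $\mathcal J_i$ be the set of links heard by receiver $i$.

**Definition 1.** A *Gaussian scheme* of block length $n$ consists of:

- finitely many vectors $(W_t)_{t\in\mathcal T}$, jointly Gaussian with $X^n$, whose joint covariance given $X^n$ is nonsingular;
- a family $\mathcal L$ of subsets of $\mathcal T$ that contains $\emptyset$ and is closed under union and intersection;
- sets $T_1,\dots,T_4\in\mathcal L$ such that $X_i^n$ can be estimated from $W_{T_i}$ with distortion at most $D$;
- real numbers $w_t$, and numbers $r_{j,S}\ge0$ for each link $j$ and each nonempty $S\subseteq\mathcal T$.

Put
$$F(S|Y)=\sum_{t\in S}w_t+\frac1n h(W_S|Y^n),\qquad \rho_j(S)=\sum_{\emptyset\ne S'\subseteq S}r_{j,S'},$$
and write $F(S)$ when there is no conditioning. The rates of the scheme are $R_j=\rho_j(\mathcal T)$. We require
$$F(S|X)\ge0\qquad(S\in\mathcal L),\tag{2}$$
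$$F(T_i)-F(S)\le\sum_{j\in\mathcal J_i}\big[\rho_j(T_i)-\rho_j(S)\big]\qquad(S\in\mathcal L,\ S\subseteq T_i).\tag{3}$$

*Remark 1.* These are the usual covering and packing conditions of random coding [21]. The number $w_t$ is the rate of codebook $t$ minus $\frac1n h(W_t\mid\text{the codewords on which it is superposed})$. The family $\mathcal L$ consists of the sets that contain, with each codeword, all those beneath it. Receiver $i$ decodes $T_i$, and link $j$ carries a joint bin index of the codewords in $S$ at rate $r_{j,S}$. Sending an index directly is binning at full rate. The definition thus allows correlated quantization noises [8], superposition [9], [10] and binning. Time sharing is included because $n$ is arbitrary.

**Definition 2.** A real function of finitely many real variables is a *closed form* if its graph is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$.

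Closed forms may involve logarithms, determinants, roots of polynomial equations and finitely many case distinctions. They may also involve limits, infima and suprema over a fixed number of real variables. The two-receiver expressions in [4], [5] are closed forms. So is the optimum of any finite system of mutual information inequalities over jointly Gaussian auxiliaries of fixed dimension.

We use Wilkie's theorem [22]: *every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals.*

### C. Sum-Difference Exponents

For $z=(z_1,z_2)$ let $\pi_r(z)=z_1+rz_2$ and $\pi_\infty(z)=z_2$. These maps act on sequences letter by letter. Let $\Lambda\subset\mathbb Q\cup\{\infty\}$ be finite with $|\Lambda|\ge2$, and let $s\in\mathbb Q\setminus\Lambda$. The *sum-difference exponent* $\mathrm{SD}(\Lambda;s)\in[1,2]$ is the least $\beta$ such that
$$|\pi_s(\Gamma)|\le\Big(\max_{r\in\Lambda}|\pi_r(\Gamma)|\Big)^{\beta}\tag{4}$$
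for all finite nonempty $\Gamma\subset\mathbb Z^2$.

For a reduced fraction $s=p/q\notin\{0,1\}$ with $q>0$, put $\beta_s=\mathrm{SD}(\{0,1,\infty\};s)$. Tao [20, Theorem 1.3(i) and Example 1.2] proved that, for an absolute constant $c>0$,
$$\beta_s\le2-\frac{c}{\log(2+|p|+q)}.\tag{5}$$
We need (5) only for the quantitative lower bound in (8) below. Elsewhere $\beta_s<2$ suffices, and Appendix C proves this directly.

## III. Main Results

### A. High-Resolution Behavior of the RD Function

Let $\mathcal P$ be the set of $\mathbf d\in\mathbb R_+^4$ that satisfy
$$d_0+d_i\ge1,\qquad d_0+d_i+d_j\ge2,\qquad d_1+d_2\ge1\tag{6}$$
for all distinct $i,j\in\{1,2,3\}$. This is the cut-set region.

**Theorem 1.** Let $s\notin\{0,1\}$. Then $\mathcal D(s)\subseteq\mathcal P$, with equality if and only if $s$ is irrational. Moreover:

1. If $s$ is irrational, then $R_{\boldsymbol\alpha}(s,D)=\frac92L+o(L)$. If the continued fraction of $s$ has bounded partial quotients, as for $s=\sqrt2$, the error is $O(1)$.
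2. If $s=p/q$ in lowest terms with $q>0$, then
$$R_{\boldsymbol\alpha}(s,D)\ge\Big(4+\frac1{\beta_s}\Big)L-O(1),\qquad\text{where }4+\frac1{\beta_s}>\frac92.\tag{7}$$
For absolute constants $c_1,c_2>0$, every limit point $\kappa$ of $R_{\boldsymbol\alpha}(s,D)/L$ satisfies
$$\frac{c_1}{\log(2+|p|+q)}\le\kappa-\frac92\le\frac{c_2}{\log(2+|p|+q)}.\tag{8}$$

*Proof.* See Section IV. The code deletes a sparse set of digits from the source values, and the receivers recover the deleted digits from one linear equation. For rational $s$, a code with the same performance would violate a sum-difference inequality. ∎

*Remark 2.* On $\mathbb R\setminus\{0,1\}$, the function $s\mapsto\limsup_{D\to0}R_{\boldsymbol\alpha}(s,D)/L$ is therefore continuous at every irrational point and discontinuous at every rational point.

### B. Nonexistence of an Analytical Expression

**Theorem 2.**

1. There is no closed form $\Phi(s,D)$ such that $\Phi(s,D)-R_{\boldsymbol\alpha}(s,D)=o(L)$ for every $s$ in a nonempty open interval.
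2. Suppose a closed form satisfies $\Phi(s,D)\ge R_{\boldsymbol\alpha}(s,D)$ for all $s\notin\{0,1\}$ and all $D$. Then, for all but finitely many irrational $s$,
$$\liminf_{D\to0}\frac{\Phi(s,D)-R_{\boldsymbol\alpha}(s,D)}{L}>0 .$$
3. There is no closed form $\Phi(\Sigma,D)$ such that $\Phi(\Sigma,D)-R_{\boldsymbol\alpha}(\Sigma,D)=o(L)$ uniformly over positive definite $\Sigma$ with $\operatorname{tr}\Sigma\le7$.

*Proof.* In part 1, consider the set of $s$ in the interval for which $\Phi/L\to9/2$. It is definable. By Theorem 1 it consists of the irrational points of the interval, which contradicts Wilkie's theorem.

In part 2, the set of $s\notin\{0,1\}$ with $\liminf\Phi/L\le9/2$ is definable. By (7) it contains no rational point, so it is finite. The claim follows from part 1 of Theorem 1.

For part 3, couple the sources of covariances $\Sigma_s$ and $\Sigma_s+DI$ by adding independent noise of variance $D$ to each component. An encoder that observes either source can simulate the other from the conditional law. Using a code for the simulated source changes each root mean squared error by at most $\sqrt D$. Hence, for $D<1/9$,
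$$R_{\boldsymbol\alpha}(s,9D)\le R_{\boldsymbol\alpha}(\Sigma_s+DI,4D)\le R_{\boldsymbol\alpha}(s,D).$$
For $-1<s<0$, the matrix $\Sigma_s+DI$ is positive definite and has trace below $7$. Thus $\Phi(\Sigma_s+DI,4D)/L$ would tend to $9/2$ exactly at the irrational points of $(-1,0)$, which is again impossible. ∎

*Remark 3.* Part 3 rules out an exact closed form, and also a closed form that is accurate within a constant number of bits. It does not rule out a variational formula over arbitrary non-Gaussian auxiliaries. The real exponential field was used in a different way by Agarwal [23] to study finite-letter formulas for channels with memory.

### C. The Loss of Gaussian Test Channels

Part 2 of Theorem 2 applies to every inner bound with Gaussian auxiliaries of fixed dimension. For the schemes of Definition 1 we find the loss exactly, with no bound on dimensions.

**Theorem 3.** Every Gaussian scheme, of any block length, satisfies
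$$2R_0+2R_1+2R_2+R_3\ge5L-C_s,\qquad C_s=4+\tfrac12\log(3+2s^2).\tag{9}$$
Some Gaussian scheme attains $5L+O(1)$.

*Proof.* See Section V. ∎

*Remark 4.* For irrational $s$, the ratio of the best Gaussian weighted rate to $R_{\boldsymbol\alpha}(s,D)$ tends to $10/9$. By (8), the ratio also stays bounded away from $1$ as $D\to0$ for all but finitely many rational $s$.

### D. The Arithmetic Kakeya Problem

Let $\Lambda$ and $s$ be as in Section II-C. Consider the following network with $|\Lambda|+2$ receivers. It has a common link $c$, a second shared link $*$, and one private link for each $r\in\Lambda$.

- Receiver $r\in\Lambda$ hears link $c$ and its private link, and wants $\pi_r(X)$.
- Receiver $a$ hears link $*$ and wants $\pi_s(X)$.
- Receiver $b$ hears links $c$ and $*$, and wants $X_2$.

Let $\Delta(\delta)$ be the least $d_c$ in the high-resolution region when $d_*=1$ and every private coordinate equals $\delta$.

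**Theorem 4.** For every $\delta\ge0$ we have $\Delta(\delta)\ge2-\mathrm{SD}(\Lambda;s)\,\delta$, and
$$\lim_{\delta\downarrow0}\frac{2-\Delta(\delta)}{\delta}=\mathrm{SD}(\Lambda;s).\tag{10}$$

*Proof.* See Section VI. ∎

*Remark 5.* For $\Lambda=\{0,1,\infty\}$ and $s=-1$ there are five receivers, and (10) is the Katz–Tao constant. It lies between $1.77898$ [24] and $11/6$ [19]; see [25] for recent progress. The arithmetic Kakeya conjecture asserts that $\inf_\Lambda\mathrm{SD}(\Lambda;-1)=1$. It implies that Kakeya sets have full upper Minkowski dimension in every dimension [20], [26]. By Theorem 4, it is equivalent to the statement that the slopes (10), with $s=-1$, have infimum $1$.

## IV. Proof of Theorem 1

### A. The Cut-Set Bound

Suppose $m$ receivers want a vector with nonsingular covariance $K$. By the Gaussian maximum entropy bound, their links have total rate at least $mL+\frac12\log\det K$. Every $X_i$ has variance at least $1$, and every pair among $X_1,X_2,X_3$ has covariance determinant $1$. Hence $(R_0,\dots,R_3)/L\in\mathcal P$ for all achievable rates, and $\mathcal D(s)\subseteq\mathcal P$. The weighted sum in (1) equals
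$$(R_0+R_1+R_2)+\tfrac12\big[(R_0+R_1+R_3)+(R_0+R_2+R_3)+(R_1+R_2)\big],$$
so
$$R_{\boldsymbol\alpha}(s,D)\ge\tfrac92L.\tag{11}$$

### B. Reduction to One Corner Point

The following seven points belong to $\mathcal D(s)$ for every $s\notin\{0,1\}$. Each link carries the listed linear forms, uniformly quantized with a step that is a small multiple of $\sqrt D$. Each form costs $L+O(1)$ nats, and each receiver solves a linear system. The last row uses two source letters, the second marked by a prime.

| $\mathbf d$ | Link 0 | Link 1 | Link 2 | Link 3 |
|---|---|---|---|---|
| $(0,1,1,1)$ | – | $X_1$ | $X_2$ | $X_3$ |
| $(1,0,1,1)$ | $X_1$ | – | $X_4$ | $X_3$ |
| $(1,1,0,1)$ | $X_2$ | $X_4$ | – | $X_3$ |
| $(1,1,1,0)$ | $X_3$ | $X_1$ | $X_2$ | – |
| $(2,1,0,0)$ | $X_1,X_2$ | $X_4$ | – | – |
| $(2,0,1,0)$ | $X_1,X_2$ | – | $X_4$ | – |
| $(\frac32,\frac12,\frac12,0)$ | $X_3,\ X_3',\ X_4+X_4'$ | $X_4$ | $X_4'$ | – |

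Put $\mathbf d^\star=(1,\frac12,\frac12,\frac12)$.

**Lemma 1.** Every $\mathbf d\in\mathcal P$ dominates a convex combination of these seven points and $\mathbf d^\star$.

*Proof.* Suppose $t=d_0\le1$, and write $d_i=1-t+e_i$ for $i=1,2,3$. Then $e_i\ge0$ and $e_i+e_j\ge t$ for $i\ne j$. The vertices of this polyhedron in $\mathbf e$ are $t$ times $(0,1,1)$, $(1,0,1)$, $(1,1,0)$ and $(\frac12,\frac12,\frac12)$. This gives the claim, with weight $1-t$ on $(0,1,1,1)$.

Suppose $d_0\ge1$. By symmetry assume $d_1\le d_2$. Put $u=(2-d_0)^+$ and $v=\min(d_1,1)$. By (6), $\mathbf d$ dominates
$$\big(2-u,\ v,\ \max(v,1-v),\ (u-v)^+\big).$$
This point is an affine function of $(u,v)$ on each cell cut from $[0,1]^2$ by the lines $v=\frac12$ and $u=v$. The cell corners are the four corners of the square and the points $(0,\frac12)$, $(\frac12,\frac12)$, $(1,\frac12)$. At each of them, the displayed point dominates one of the eight points. ∎

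Thus $\mathcal D(s)=\mathcal P$ if and only if $\mathbf d^\star\in\mathcal D(s)$.

### C. A Code That Deletes Digits

**Lemma 2.** Let $N\ge2$ and $P\ge2N$ be integers such that
$$|a+sb|\ge\frac{8(1+|s|)}{P}\quad\text{for all }(a,b)\in\mathbb Z^2\setminus\{0\}\text{ with }|a|,|b|\le2N.\tag{12}$$
Then, for every integer $k\ge1$, the rates $(k\log P+C)\,(2,1,1,1)$ are achievable at distortion $4(NP)^{-2k}$. The constant $C$ depends only on $s$.

*Proof.* Put $B=NP$ and $\eta=B^{-k}$. For real $x$ there is a unique expansion
$$\eta\lfloor x/\eta\rfloor=\lfloor x\rfloor+\sum_{j=1}^k(Pe_j+f_j)B^{-j}$$
with integers $0\le e_j<N$ and $0\le f_j<P$. Define the deleted part and the kept part of $x$ by
$$\chi(x)=P\sum_je_jB^{-j},\qquad\varphi(x)=\lfloor x\rfloor+\sum_jf_jB^{-j}.$$
Then
$$0\le x-\varphi(x)-\chi(x)<\eta.\tag{13}$$

*Separation.* Let $\mathcal C$ be the set of numbers $P\sum_{j=1}^ke_jB^{-j}$ with integers $|e_j|<N$. Take two distinct pairs $(u,v),(u',v')\in\mathcal C^2$, and let $j$ be the first position at which their digit pairs differ. By (12) and $B-1\ge B/2$,
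$$|(u-u')+s(v-v')|\ge PB^{-j}(1+|s|)\Big(\frac8P-\frac{2N}{B-1}\Big)\ge4(1+|s|)\eta.$$
So a pair $(u,v)\in\mathcal C^2$ is determined by any approximation of $u+sv$ with error at most $(1+|s|)\eta$.

*Encoding.* Put $a=\chi(X_1)$, $b=\chi(X_2)$, $a'=\chi(X_4)$ and $b'=\chi(X_4/s)$. Send
$$M_0=(\varphi(X_1),\varphi(X_2)),\quad M_1=\varphi(X_4/s),\quad M_2=\varphi(X_4),\quad M_3=a+b.$$
Each kept part consists of an integer part of bounded entropy and $k$ digits with $P$ values each. The message $M_3$ takes at most $(2N-1)^k\le P^k$ values. This gives the stated rates.

*Decoding.* By (13) and $X_4=X_1+sX_2$, each of the following relations holds with error at most $(1+|s|)\eta$:
$$\begin{aligned}
sM_1-\varphi(X_1)-s\varphi(X_2)&\approx a+s(b-b'),\\
M_2-\varphi(X_1)-s\varphi(X_2)&\approx(a-a')+sb,\\
sM_1-M_2&\approx a'-sb'.
\end{aligned}$$
The left sides are known to receivers 1, 2 and 4, respectively. The pairs $(a,b-b')$, $(a-a',b)$ and $(a',-b')$ lie in $\mathcal C^2$. These receivers therefore recover $a$, $b$ and $a'$, and reproduce their sources within $\eta$. Receiver 3 outputs $\varphi(X_1)+\varphi(X_2)+M_3$, which is within $2\eta$ of $X_3$. ∎

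For fixed $N$ and $P$, take $k=\lceil(L+\log2)/\log(NP)\rceil$. This gives
$$\theta\,(2,1,1,1)\in\mathcal D(s),\qquad R_{\boldsymbol\alpha}(s,D)\le9\theta L+O(1),\qquad\theta=\frac12+\frac{\log(P/N)}{2\log(NP)},\tag{14}$$
where the $O(1)$ term may also depend on $N$ and $P$.

*Irrational $s$.* Let $p/q$ be a convergent of $s$ with $q\ge8$, so that $|s-p/q|<q^{-2}$. For integers $a,b$ with $0<|b|\le q/2$,
$$|a+sb|\ge\frac1q-\frac{|b|}{q^2}\ge\frac1{2q}.$$
The same bound is trivial for $b=0$ and $a\ne0$. Thus (12) holds with $N=\lfloor q/4\rfloor$ and $P=\lceil16(1+|s|)q\rceil$. As $q\to\infty$, the ratio $P/N$ stays bounded, so $\theta\to\frac12$. Hence $\mathbf d^\star\in\mathcal D(s)$, and (11) and (14) give $R_{\boldsymbol\alpha}=\frac92L+o(L)$.

If the partial quotients are bounded, consecutive denominators have bounded ratio. Apply Lemma 2 with $k=1$ and the first convergent with $q\ge8$ for which $NP\ge2e^L$. Then $\log P=L/2+O(1)$, so $R_{\boldsymbol\alpha}=\frac92L+O(1)$.

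*Rational $s=p/q$.* Put $\tau=\max(|p|,q)$. If $\tau\ge5$, take $N=\lfloor(\tau-1)/2\rfloor$ and $P=8(|p|+q)$. An integer pair with $a+sb=0$ is a multiple of $(-p,q)$, and $2N<\tau$. So every pair in (12) has $|a+sb|\ge1/q=8(1+|s|)/P$. Here $P/N\le48$ and $NP\ge\tau^2$, so
$$\theta\le\frac12+\frac{\log48}{4\log\tau}.$$
If $\tau\le4$, the first row of the table gives $R_{\boldsymbol\alpha}\le5L+O(1)$. This proves the upper bound in (8).

### D. The Converse for Rational Parameters

We first put (4) in conditional entropy form. The method is standard [26], and the proof is in Appendix A.

**Lemma 3.** Let $Z$ take values in $(\mathbb Z^2)^n$ and have finite entropy, and let $M$ take finitely many values. Then
$$H(\pi_sZ|M)\le\mathrm{SD}(\Lambda;s)\max_{r\in\Lambda}H(\pi_rZ|M).$$

**Lemma 4.** Let $\Lambda,s$ be as in Section II-C. Let $M_c$, $M_*$ and $M^{(r)}$, $r\in\Lambda$, be messages of rates $R_c$, $R_*$ and $R^{(r)}$. Suppose that, with distortion at most $2D$, one can estimate

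- $\pi_rX^n$ from $(M_c,M^{(r)})$, for each $r\in\Lambda$;
- $\pi_sX^n$ from $M_*$;
- $X_2^n$ from $(M_c,M_*)$.

Then
$$R_c+R_*+\mathrm{SD}(\Lambda;s)\max_{r\in\Lambda}R^{(r)}\ge3L-O(1).\tag{15}$$

*Proof.* Let $Z=\lfloor X^n/\sqrt D\rfloor$, componentwise. For each slope $r$ in $\Lambda\cup\{s,\infty\}$, the letters of $\pi_rZ$ lie in a fixed lattice $q_r^{-1}\mathbb Z$ and are within $O(1)$ of those of $\pi_rX^n/\sqrt D$. This is where rationality is used.

Each letter of $Z$ takes any given value with probability at most $D$. Each letter of $\pi_sZ$ does so with probability $O(\sqrt D)$. Therefore
$$H(Z)\ge2nL,\qquad H(\pi_sZ)\ge nL-O(n).$$

Divide any of the assumed estimates by $\sqrt D$ and round it to the corresponding lattice. Its difference from the corresponding projection of $Z$ is lattice valued, with average second moment $O(1)$. It therefore has entropy $O(n)$. Consequently
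$$H(\pi_rZ|M_c)\le nR^{(r)}+O(n),\qquad H(\pi_sZ|M_*)=O(n),\qquad H(\pi_\infty Z|M_c,M_*)=O(n).$$
In particular,
$$H(M_*|\pi_sZ)=H(M_*)+H(\pi_sZ|M_*)-H(\pi_sZ)\le n(R_*-L)+O(n).$$
Since $(\pi_sZ,\pi_\infty Z)$ determines $Z$,
$$2nL\le H(M_c)+H(\pi_sZ|M_c)+H(M_*|\pi_sZ)+H(\pi_\infty Z|M_c,M_*).$$
Bounding the second term by Lemma 3 gives (15). ∎

Apply Lemma 4 to the four-receiver network with $M_c=M_0$ and $M_*=(M_1,M_2)$. The messages for the slopes $0,\infty,1$ are $M_1,M_2,M_3$. With $T=R_0+R_1+R_2$ and $m=\max(R_1,R_2,R_3)$, we obtain
$$T+\beta_sm\ge3L-O(1).$$
The cut-set bound gives $T\ge2L$ and $T+R_3-m\ge2L$. Since $\beta_s\ge1$,
$$2T+R_3\ge T+m+2L=\frac{T+\beta_sm}{\beta_s}+\Big(1-\frac1{\beta_s}\Big)T+2L\ge\Big(4+\frac1{\beta_s}\Big)L-O(1).$$
Together with $\beta_s<2$, this is (7). With (5), it gives the lower bound in (8). Finally, $\mathbf d^\star$ has weighted sum $9/2$, so $\mathbf d^\star\notin\mathcal D(s)$ for rational $s$. Theorem 1 is proved. ∎

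## V. Proof of Theorem 3

For achievability, take $n=1$ and let $W_i$, $i=1,2,3$, be $X_i$ plus independent Gaussian noise of variance $D/(1+s^2)$. Send $W_i$ on link $i$ at rate $I(X_i;W_i)=L+O(1)$. Receiver 4 outputs $W_1+sW_2$. This satisfies Definition 1 with $w_i=-h(W_i|X)$, and its weighted rate is $5L+O(1)$.

The lower bound rests on the following Gaussian inequality, which is proved in Appendix B.

**Lemma 5.** Let $(W_t)$ be jointly Gaussian with $X^n$, with nonsingular conditional covariance. Given $S_1,S_2,S_3\subseteq\mathcal T$, let $E_m$ be the set of indices that lie in at least $m$ of them. Then
$$h(W_{E_3})+h(W_{E_2}|X_4^n)+h(W_{E_1}|X^n)\le\sum_{i=1}^3h(W_{S_i}|X_i^n)+nC_s.\tag{16}$$

Fix a Gaussian scheme. Below, all sets belong to $\mathcal L$, and $Y$ is either absent or one of the $X_i$. By (2),
$$F(S|Y)\ge\tfrac1nI(X^n;W_S|Y^n)\ge0.\tag{17}$$
Since conditioning reduces entropy,
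$$F(S\cup T_i|Y)-F(S|Y)\le F(T_i)-F(S\cap T_i).$$
A set contained in $T_i$ but not in $S\cap T_i$ is contained in $S\cup T_i$ but not in $S$. Hence (3) gives
$$F(S\cup T_i|Y)-F(S|Y)\le\sum_{j\in\mathcal J_i}\big[\rho_j(S\cup T_i)-\rho_j(S)\big].\tag{18}$$

Define
$$G(S|Y)=F(S|Y)+R_0-\rho_0(S).$$
Let $S^*$ minimize $G(S)$ over $\mathcal L$, and put $g=G(S^*)$. Then $g\le G(\emptyset)=R_0$. Set $S_i=S^*\cup T_i$ for $i=1,2,3$, and form $E_1,E_2,E_3\in\mathcal L$ as in Lemma 5.

*Step 1: receivers 1, 2 and 3.* The distortion constraint gives $I(X_i^n;W_{S_i})\ge nL$. By (18) with $\mathcal J_i=\{0,i\}$,
$$G(S_i|X_i)\le G(S_i)-L\le g+R_i-L.\tag{19}$$

*Step 2: receiver 4.* Put $\lambda=\frac12\log(1+s^2)$. The distortion constraint and (3) with $S=\emptyset$ give
$$F(T_4|X_4)\le\rho_1(T_4)+\rho_2(T_4)-L-\lambda.$$
Let $S'=E_2\cup T_4$. By submodularity and (17),
$$F(S'|X_4)\le F(E_2|X_4)+F(T_4|X_4).$$
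Now apply (18) to $S'$ with $i=2$. Its right side is at most $R_0-\rho_0(E_2)+R_2-\rho_2(T_4)$. Therefore
$$F(S'\cup T_2|X_4)\le G(E_2|X_4)+R_1+R_2-L-\lambda.$$
By (17), the left side is at least $\frac1nI(X_2^n;W_{T_2}|X_4^n)$. This is at least $L-\lambda$, because $\operatorname{Var}(X_2|X_4)=1/(1+s^2)$. Thus
$$G(E_2|X_4)\ge2L-R_1-R_2.\tag{20}$$

*Step 3: the Gaussian inequality.* Each index occurs equally often in $(E_1,E_2,E_3)$ and in $(S_1,S_2,S_3)$. So the $w_t$ can be added to both sides of (16) after division by $n$. Using $F(E_1|X)\ge0$, we get
$$F(E_3)+F(E_2|X_4)\le\sum_{i=1}^3F(S_i|X_i)+C_s.$$
A set contained in all three $S_i$ is contained in $E_3$, and a set contained in two of them is contained in $E_2$. Comparing the coefficients of each $r_{0,S}$ therefore gives
$$[R_0-\rho_0(E_3)]+[R_0-\rho_0(E_2)]\le\sum_{i=1}^3[R_0-\rho_0(S_i)].$$
Add the last two inequalities and use $G(E_3)\ge g$, (19) and (20). The result is
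$$g+2L-R_1-R_2\le3g+R_1+R_2+R_3-3L+C_s.$$
Since $g\le R_0$, this is (9). ∎

## VI. Proof of Theorem 4

Put $\beta=\mathrm{SD}(\Lambda;s)$. Lemma 4 applies directly and gives $\Delta(\delta)\ge2-\beta\delta$.

For achievability, fix $0<\epsilon<1$. By the definition of $\beta$, some finite $\Gamma\subset\mathbb Z^2$ violates (4) with exponent $\beta-\epsilon$. Keep one point in each fiber of $\pi_s$. Then $\pi_s$ is injective on $\Gamma$, and
$$|\Gamma|>m^{\beta-\epsilon},\qquad m=\max_{r\in\Lambda}|\pi_r(\Gamma)|.$$
Here $m\ge2$, because two projections determine a point.

Write $s=p/q$ with $q>0$. Translate $\Gamma$ and choose an integer $B$ so that $\Gamma\subset[0,B)^2$ and $q|\pi_s(z-z')|<B$ for all $z,z'\in\Gamma$. Put
$$\Gamma_k=\Big\{\sum_{j=0}^{k-1}B^jz_j:\ z_j\in\Gamma\Big\}\subset[0,B^k)^2.$$
Then $|\Gamma_k|=|\Gamma|^k$ and $|\pi_r(\Gamma_k)|\le m^k$ for $r\in\Lambda$. Comparing the lowest differing digit modulo $B$ shows that $q\pi_s$ is injective on $\Gamma_k$.

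Choose $J$ independent uniform translates of $\Gamma_k$ in $(\mathbb Z/B^k\mathbb Z)^2$. A given point is missed with probability at most $\exp(-J|\Gamma|^k/B^{2k})$. By the union bound, some list of
$$J=\big\lfloor2k(\log B)(B^2/|\Gamma|)^k\big\rfloor+1$$
translates covers the whole group. The encoder can therefore write
$$Z=\lfloor B^kX\rfloor=B^ky+t+z,$$
where $y\in\mathbb Z^2$, $z\in\Gamma_k$, and $t\in[0,B^k)^2$ is one of $J$ fixed vectors. Since $|y-X|=O(1)$, we have $H(y)=O(1)$.

Send $(y,t)$ on link $c$, $\pi_sZ$ on link $*$, and $\pi_rz$ on private link $r$. Receiver $r$ obtains $\pi_rZ$, and receiver $a$ obtains $\pi_sZ$. Receiver $b$ computes $\pi_sz$, recovers $z$ by injectivity, and obtains $Z$.

After division by $B^k$, all errors are $O(B^{-k})$. So distortion $D$ is met with $k=L/\log B+O(1)$. The message entropies show that the high-resolution region contains the point
$$d_c=2-\frac{\log|\Gamma|}{\log B},\qquad d_*=1,\qquad d_r=\delta_0:=\frac{\log m}{\log B}.$$
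It also contains the point $d_c=2$, $d_*=1$, $d_r=0$. By convexity,
$$\Delta(\delta)\le2-(\beta-\epsilon)\delta\qquad(0\le\delta\le\delta_0).$$
Letting $\delta\downarrow0$ and then $\epsilon\downarrow0$ proves (10). ∎

## VII. Conclusion

The analytical solution of the two-receiver Gaussian Gray-Wyner system does not extend to all networks with four receivers. In the network studied here, the high-resolution region depends on whether a source parameter is rational. This excludes every closed form in the sense of Definition 2. At irrational parameters, a scalar code that deletes digits supplies the one missing corner of the cut-set region, which Gaussian random coding cannot reach.

We have not determined the exact high-resolution region at rational parameters, and we make no claim about networks with three receivers. Theorem 4 shows that a complete solution for five receivers would determine the Katz–Tao constant.

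## Appendix A: Proof of Lemma 3

Let $Z_K=Z\,\mathbf 1\{|Z|\le K\}$. Since $H(Z)<\infty$, we have $H(Z-Z_K)\to0$. Also,
$$|H(\pi_rZ|M)-H(\pi_rZ_K|M)|\le H(Z-Z_K)$$
for every slope $r$. So we may assume that $Z$ has finite support. By continuity, we may also assume that the law of $(M,Z)$ has rational probabilities.

Let $t$ be a multiple of their denominators. Fix a sequence $m^t$ of type $P_M$. Let $\Gamma$ be the set of all $z^t$ such that $(m^t,z^t)$ has type $P_{MZ}$. For each slope $r$, the image $\pi_r(\Gamma)$ is the whole conditional type class of $\pi_rZ$ given $m^t$. Hence
$$\log|\pi_r(\Gamma)|=tH(\pi_rZ|M)+O(\log t)\qquad(t\to\infty).$$

Regard $\Gamma$ as a subset of $(\mathbb Z^2)^{nt}$, and map it to $\mathbb Z^2$ by $(z_j)\mapsto\sum_jB^jz_j$. This map commutes with every $\pi_r$. For a large integer $B$, it preserves $|\pi_r(\Gamma)|$ for all $r\in\Lambda\cup\{s\}$. Apply (4), take logarithms, divide by $t$, and let $t\to\infty$. ∎

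## Appendix B: Proof of Lemma 5

After centering, write $W=AX^n+V$, where $X^n\in\mathbb R^{2n}$ and $V\sim\mathcal N(0,K)$ is independent of $X^n$. For $Y$ absent or equal to some $X_i$,
$$h(W_S|Y^n)=h(V_S)+I(X^n;W_S|Y^n).\tag{21}$$
Put $\|y\|_S^2=y_S^{\mathsf T}K_S^{-1}y_S$, where $K_S$ is the covariance of $V_S$. This is the minimum of $\|y'\|_{\mathcal T}^2$ over all $y'$ that agree with $y$ on $S$, and the minimizer is linear in $y$. In particular, $\|y\|_S$ increases with $S$.

The kernels of the forms $X_1,\dots,X_4$ on $\mathbb R^2$ are spanned by
$$v_1=(0,1),\quad v_2=(-1,0),\quad v_3=(1,-1),\quad v_4=(-s,1).$$
For $x\in\mathbb R^n$ put $A_ix=A(v_i\otimes x)$. Then
$$A_1+A_2+A_3=0,\qquad A_4=A_1+sA_2.$$
Define the following quadratic forms, which we identify with their matrices:
$$\begin{aligned}
Q_0(z)&=|z|^2+\|Az\|_{E_3}^2,& Q_i(x)&=|x|^2+\|A_ix\|_{S_i}^2\quad(i=1,2,3),\\
Q_4(x)&=|x|^2+\|A_4x\|_{E_2}^2,& Q&=Q_1+Q_2+Q_3.
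\end{aligned}$$
Given $X_i^n$, the remaining randomness in $X^n$ is $v_i\otimes\xi/|v_i|$ with $\xi\sim\mathcal N(0,I_n)$. Since $|v_1|=|v_2|=1$, $|v_3|^2=2$ and $|v_4|\ge1$,
$$\begin{gathered}
2I(X^n;W_{E_3})=\log\det Q_0,\qquad 2I(X^n;W_{E_2}|X_4^n)\le\log\det Q_4,\\
2\sum_{i=1}^3I(X^n;W_{S_i}|X_i^n)\ge\sum_{i=1}^3\log\det Q_i-n\log2.
\end{gathered}\tag{22}$$

*Step 1: bounding $Q_0$.* Let $z=\sum_{i=1}^3v_i\otimes x_i=(x_3-x_2,\ x_1-x_3)$. The Cauchy–Schwarz inequality gives $Q_0(z)\le6\sum_iQ_i(x_i)$.

The change of variables $(x_1,x_2,x_3)\mapsto(z,x_3)$ has determinant $\pm1$. In the new variables, the form $\sum_iQ_i(x_i)$ has $x_3$-block $Q$. The Schur complement of this block is the minimum of the form over $x_3$, so it is at least $Q_0/6$. Hence
$$\log\det Q_0+\log\det Q\le\sum_{i=1}^3\log\det Q_i+2n\log6.\tag{23}$$

*Step 2: bounding $Q_4$.* Put $O_i=E_2\setminus S_i$. The sets $O_1,O_2,O_3$ partition $O=E_2\setminus E_3$. Let $\Theta$ be the principal submatrix of $K_{E_2}^{-1}$ on $O$, and let $\Theta_d$ be its block diagonal part for this partition. Let $\gamma_1\le\dots\le\gamma_m$ be the eigenvalues of $\Theta_d^{-1}\Theta$. They are positive and sum to $m$. Thus
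$$\omega:=\log\frac{\det\Theta_d}{\det\Theta}=\sum_{k=1}^m(\gamma_k-1-\log\gamma_k),\tag{24}$$
and every summand is nonnegative. If $O$ is empty, put $\omega=0$.

For $i=1,2,3$, let $\tilde A_ix$ be the vector of least norm $\|\cdot\|_{\mathcal T}$ that agrees with $A_ix$ on $S_i$. Then $\|\tilde A_ix\|_{E_2}^2\le Q_i(x)$. Let $e_i$ be the restriction of $(A_i-\tilde A_i)x$ to $E_2$. It is supported on $O_i$. On $E_2$ we have
$$e_1+e_2+e_3=-\sum_{i=1}^3\tilde A_ix,\qquad A_4x=\tilde A_1x+s\tilde A_2x+e_1+se_2.$$
Write $Ux$ for the restriction of $e_1+e_2+e_3$ to $O$. Then $\sum_i\|e_i\|^2_{E_2}=x^{\mathsf T}U^{\mathsf T}\Theta_dUx$. By the Cauchy–Schwarz inequality, the two identities give
$$U^{\mathsf T}\Theta U\preceq3Q,\qquad Q_4\preceq(3+2s^2)\big(Q+U^{\mathsf T}\Theta_dU\big).$$

The first inequality says that $\Theta^{1/2}UQ^{-1/2}$ has operator norm at most $\sqrt3$. So the $k$th largest eigenvalue of $Q^{-1/2}U^{\mathsf T}\Theta_dUQ^{-1/2}$ is at most $3/\gamma_k$ for $k\le\min(m,n)$, and the remaining eigenvalues vanish. For every $\gamma>0$,
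$$\log(1+3/\gamma)-(\gamma-1-\log\gamma)=\log(\gamma+3)-\gamma+1<3.$$
With (24), this gives
$$\log\det Q_4\le\log\det Q+\omega+3n+n\log(3+2s^2).\tag{25}$$

*Step 3: the noise entropies.* We have $S_i\cap E_2=E_2\setminus O_i$, so
$$h(V_{S_i})\ge h(V_{E_2})-h(V_{O_i}|V_{E_2\setminus O_i})+h(V_{S_i\setminus E_2}|V_{E_2}).$$
The sets $S_i\setminus E_2$ partition $E_1\setminus E_2$. Summing over $i$ gives
$$\sum_{i=1}^3h(V_{S_i})-\sum_{l=1}^3h(V_{E_l})\ge h(V_O|V_{E_3})-\sum_{i=1}^3h(V_{O_i}|V_{E_2\setminus O_i})=\frac\omega2.\tag{26}$$
The last equality holds because the conditional covariances are the inverses of $\Theta$ and of its diagonal blocks.

Combine (21)–(23), (25) and (26). The terms $\omega$ cancel. The left side of (16) exceeds the sum on its right side by at most
$$\frac n2\big[\log72+3+\log(3+2s^2)\big]\le nC_s.\qquad∎$$

## Appendix C: Proof That $\beta_s<2$

We begin with an entropy version of the argument of Katz and Tao [19]. Let $(A,B)$ be a finitely supported pair of rational random variables, and put $\mu=\max\{H(A),H(B),H(A+B)\}$. We claim that
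$$H(A-B)\le11\mu-5H(A,B).\tag{27}$$

Let $B'$ be a conditionally independent copy of $B$ given $A$, and put $V=(A,B,B')$. Then $H(V)\ge2H(A,B)-\mu$. Define
$$f_1(V)=(A+B,A+B'),\qquad f_2(V)=(B,B'),\qquad f_3(V)=(A+B,B').$$
Build a Markov chain $V_0,V_1,V_2,V_3$ of copies of $V$ by drawing $V_j$ from the law of $V$ conditioned on $f_j(V)=f_j(V_{j-1})$. Then
$$H(V_0,\dots,V_3)\ge4H(V)-6\mu.$$

The three constraints imply
$$A_3-B_3'=A_2-B_3+B_0-B_0'.$$
They also show that $V_0$, $A_2$, $B_3$ and $(A_3,B_3')$ determine the whole chain. Since $(A_3,B_3')$ is a copy of $(A,B)$,
$$H(V_0,\dots,V_3)\le H(V)+2\mu+H(A,B)-H(A-B).$$
Comparing the two bounds proves (27).

Now let $Z\in\mathbb Z^2$ be finitely supported. For an integer linear form $f$, define its excess as $H(f(Z))-\frac12H(Z)$. If $f$ and $g$ are linearly independent, the largest excess in the triple $(f,g,f+g)$ is nonnegative. By (27), passing to any of the triples
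$$(f,-g,f-g),\qquad(f+g,\ g,\ f+2g),\qquad(f,\ f+g,\ 2f+g)$$
multiplies the largest excess by at most $11$. For the last two triples, apply (27) to the pairs $(f+g,-g)$ and $(f+g,-f)$.

By Euclid's algorithm, the form $qz_1+pz_2$ appears after some finite number $\ell$ of such steps, starting from $(z_1,z_2,z_1+z_2)$. Given a finite nonempty $\Gamma\subset\mathbb Z^2$, let $Z$ be uniform on a set containing one point from each fiber of $\pi_s$ in $\Gamma$. Then $H(\pi_sZ)=H(Z)=\log|\pi_s(\Gamma)|$, so
$$\tfrac12H(Z)\le11^\ell\Big(\log\max_{r\in\{0,1,\infty\}}|\pi_r(\Gamma)|-\tfrac12H(Z)\Big).$$
Hence $\beta_s\le2\cdot11^\ell/(11^\ell+1)<2$. ∎
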